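# Stopping Rules for Moment-Optimal Control of Continuous and Discrete Time MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for a discounted Markov decision process (MDP) is *moment optimal* if it maximizes the mean of the return, breaks ties by a smaller variance, breaks remaining ties by a larger third moment, and so on. Jaquette introduced this criterion in the 1970s, with a procedure that treats one moment per stage. To our knowledge, no bound on the number of stages has been found. We give such bounds in both continuous and discrete time. In continuous time with $n$ states, the first $n(n+1)/2$ moments suffice, the quadratic order is necessary, and all moment-optimal policies can be described in polynomial time. In discrete time, we obtain an explicit exponential bound, and a computable bound when the discount factor varies with the transition. The latter also decides equality of self-similar measures on the line. We leave open whether polynomially many moments suffice in discrete time, and show that this would derandomize identity testing for algebraic branching programs.

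## 1 Introduction

A discounted MDP is usually solved by maximizing the expected return [1]. Policies with the same expected return can carry very different risks, so it is natural to consult the variance as well [2]. A general trade-off between mean and variance is NP-hard [3]. Minimizing the variance among mean-optimal policies, however, requires only a second ordinary MDP [4, 5, 6].

Jaquette continued this refinement through all the moments, in discrete time [7] and in continuous time [8]. The resulting *moment-optimal* policies are those chosen by an agent with exponential utility and small risk aversion. They also form the stationary tail of an optimal policy at any level of risk aversion [9, 10]. Jaquette's procedure solves one MDP per moment and discards the actions that are not optimal for it.

The action sets can only shrink, so they eventually stop changing. The difficulty is to know when. They can remain constant for many stages and then shrink again (Section 9). They also need not become singletons, because different policies can produce the same return distribution. For Blackwell optimality, the other classical infinite hierarchy of criteria, Veinott [11] showed that the number of states bounds the relevant order. We seek the corresponding theorem for moments.

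Our starting point is the critic of Prashanth and Ghavamzadeh [12], which builds on [2, 13]. It stacks the value function and the square value function into one block-triangular system with diagonal blocks $\gamma P$ and $\gamma^2P$. Both blocks contract, and this controls the system whatever the coupling between them. We apply the same principle to all the moments at once.

**Continuous-time setting.** With $n$ states, no action is discarded after stage $n(n+1)/2$ (Theorem 2). This gives a polynomial-time algorithm for moment optimality. The algorithm also returns an interval of risk aversions on which its policies are exactly optimal for exponential utility. Some MDPs need about $n^2/9$ stages (Proposition 10).

**Discrete-time setting.** With $n$ states, $m$ distinct rewards and one discount factor, fewer than $m^{n(n+1)/2}$ stages suffice. When the discount factor depends on the transition, a sufficient number of stages can still be computed (Theorem 5). Consequently, one can decide whether two stationary policies have the same return distribution.

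**Proof of termination.** The stage at which an action is discarded equals the order of vanishing of a power series. We bound this order by the order of an explicit determinant. The diagonal blocks enter through one fact: a nonzero solution of the moment equations cannot begin at a level $k\ge1$. This fact passes to quotient systems, which makes the bound independent of the numerical data.

**Closely related works.**

1. The elimination procedure, its finiteness and its link with exponential utility are due to Jaquette [7, 8, 9]. The moment equations are classical [2, 14]. We prove the parts we need. Our contribution is the bounds on the number of stages and their consequences.
2. The polynomial-time results we know of concern the first two moments, for example [6] for stochastic shortest paths. For undiscounted rewards, equality of distributions is studied through identity testing in [15].
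3. Lemma 8 follows the determinant method for zero estimates from transcendence theory [16, 17, 18]. General estimates of this kind depend on the local exponents of the system, and hence on its numerical data. The contraction property removes that dependence.
4. For varying discount factors we use a dimension count of the kind used by Lipshitz [19], followed by an indicial equation. Moments of self-similar measures were studied by Barnsley and Demko [20].

**Organization of the paper.** Section 2 defines the criterion. Sections 3–4 present the continuous-time model and algorithm, and Sections 5–6 their discrete-time counterparts. Sections 7–8 contain the proofs, Section 9 gives lower bounds, and Section 10 concludes.

## 2 Preliminaries

We use the following assumptions. The second is needed only for statements about computation.

**(A1)** *The state space $\mathcal X$ has $n$ elements, and each action set $\mathcal A(x)$ is finite and nonempty.*

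**(A2)** *All numerical data are rational and written in binary.*

A policy $\pi$ may use the history and may randomize. A *stationary* policy $\mu$ chooses a fixed action $\mu(x)$ in each state. We say that $\pi$ *uses only* the sets $\mathcal B(\cdot)$ from $x$ if, starting at $x$, almost surely $a_s\in\mathcal B(x_s)$ at all times $s$. In continuous time we require this for almost every $s$.

In both models the return $D$ is bounded. Its Laplace transform is therefore an entire function,
$$F^\pi(x;t)=\mathbb E^\pi_x\big[e^{-tD}\big]=\sum_{k\ge0}V_k^\pi(x)\,t^k,\qquad V^\pi_k(x)=\frac{\mathbb E_x^\pi[(-D)^k]}{k!}.$$
Thus $V_0=1$, the value function is $-V_1$, and the square value function of [12] is $2V_2$.

A policy is *$k$-optimal at $x$* if $(V_1^\pi(x),\dots,V_k^\pi(x))$ is lexicographically minimal among all policies. It is *moment optimal at $x$* if this holds for every $k$.

For a power series or a vector of power series $f$, let $\operatorname{ord}f$ be the least index of a nonzero coefficient, with $\operatorname{ord}0=\infty$.

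We use one standard fact about discounted MDPs [1, Chapter 6].

**(DP)** *If $w(y|x,a)\ge0$ and $\sum_yw(y|x,a)<1$ for all $(x,a)$, then the equations*
$$v(x)=\min_a\Big\{b(x,a)+\sum_yw(y|x,a)v(y)\Big\}$$
*have a unique solution. For rational data, linear programming finds it in polynomial time.*

## 3 Continuous-Time Setting

Under action $a$, the process jumps from $x$ to $y\ne x$ at rate $q(y|x,a)\ge0$ and earns reward at rate $r(x,a)$. We set $q(x|x,a)=-\sum_{y\neq x}q(y|x,a)$. Policies are predictable action processes. We choose the unit of time so that the discount rate is one:
$$D=\int_0^\infty e^{-s}r(x_s,a_s)\,ds.$$
Let $B$ be the largest of $1$, the numbers $|r(x,a)|$, and the sums $\sum_y|q(y|x,a)|$. Then $|D|\le B$.

For stationary $\mu$, let $Q^\mu$ be its generator and $R^\mu$ the diagonal matrix of its reward rates.

**Lemma 1.** *For stationary $\mu$ and $k\ge1$, we have $(kI-Q^\mu)V_k^\mu=-R^\mu V^\mu_{k-1}$. Equivalently,*
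$$t\,\frac{d}{dt}F^\mu=(Q^\mu-tR^\mu)F^\mu. \tag{1}$$

*Proof.* Write $D^k/k!$ as an integral over times $s_1<\dots<s_k$ and apply the Markov property at $s_1$. This gives
$$V_k^\mu=-\int_0^\infty e^{-ks}e^{sQ^\mu}R^\mu V^\mu_{k-1}\,ds=-(kI-Q^\mu)^{-1}R^\mu V_{k-1}^\mu .$$
Multiplying the recursion by $t^k$, summing, and using $Q^\mu V_0=0$ gives (1). ∎

For a sequence of vectors $V=(V_0,V_1,\dots)$, define the slack of action $a$ at level $k$ by
$$H_k(x,a;V)=\sum_yq(y|x,a)V_k(y)-r(x,a)V_{k-1}(x)-kV_k(x). \tag{2}$$
Lemma 1 says that $H_k(x,\mu(x);V^\mu)=0$. The *residual* of $a$ against $\mu$ is
$$g^\mu_{x,a}(t)=\sum_{k\ge1}H_k(x,a;V^\mu)\,t^k. \tag{3}$$
Subtracting the zero residual of $\mu(x)$ gives
$$g^\mu_{x,a}(t)=\sum_y\big[q(y|x,a)-q(y|x,\mu(x))\big]F^\mu(y;t)-t\big[r(x,a)-r(x,\mu(x))\big]F^\mu(x;t). \tag{4}$$

## 4 Continuous-Time Algorithm

The following is Jaquette's procedure, cut off at a prescribed stage.

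> **Algorithm 1.**
>
> **Input:** the MDP and a number of stages $N$.
>
> **Initialization:** $V_0^*=1$, $\mathcal A_0=\mathcal A$, $\delta=1$.
>
> **For** $k=1,\dots,N$:
>
> 1. Find $V_k^*$ such that $\min_{a\in\mathcal A_{k-1}(x)}H_k(x,a;V^*)=0$ for all $x$.
> 2. Set $\mathcal A_k(x)=\{a\in\mathcal A_{k-1}(x):H_k(x,a;V^*)=0\}$.
> 3. Replace $\delta$ by the minimum of $\delta$ and the slacks $H_k$ of the actions just discarded.
>
> **Return** the sets $\mathcal A_N(x)$ and the number $t_0=\delta/(16B^{N+2})$.

After division by $k+B$, line 1 has the form (DP), with weights
$$w(y|x,a)=\frac{q(y|x,a)+B\,\mathbf 1_{\{y=x\}}}{k+B}.$$
Every stage is therefore well defined.

**Theorem 2.** *Assume (A1) and let $N=n(n+1)/2$. No action would be discarded at any stage after $N$. For every policy $\pi$ and state $x$, the following are equivalent:*

- *(a) $\pi$ is $N$-optimal at $x$;*
- *(b) $\pi$ is moment optimal at $x$;*
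- *(c) $\pi$ uses only the sets $\mathcal A_N(\cdot)$ from $x$;*
- *(d) $\pi$ minimizes $\mathbb E_x[e^{-tD}]$ for every $t\in(0,t_0]$.*

*Under (A2), Algorithm 1 runs in polynomial time.*

The same argument compares two uncontrolled chains.

**Corollary 3.** *Consider two continuous-time Markov reward chains with $n_1$ and $n_2$ states and arbitrary initial distributions. If their returns share the first $\binom{n_1+n_2}{2}$ moments, then they have the same distribution. Under (A2), equality of the two distributions is decidable in polynomial time.*

## 5 Discrete-Time Setting

Each pair $(x,a)$ now has a finite set $\mathcal E(x,a)$ of outcomes. Outcome $e$ has probability $p_e$, next state $y_e$, reward $r_e$ and discount factor $\gamma_e\in(0,1)$. Along outcomes $e_0,e_1,\dots$, the return is
$$D=\sum_{s\ge0}\beta_s\,r_{e_s},\qquad \beta_s=\gamma_{e_0}\cdots\gamma_{e_{s-1}},\quad \beta_0=1.$$
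The usual model has $\gamma_e=\gamma$ for all $e$. Varying factors cover semi-Markov processes with finitely many possible holding times. In this setting we put
$$B=\max\Big\{1,\ \frac{\max_e|r_e|}{1-\max_e\gamma_e}\Big\}.$$

**Lemma 4.** *For stationary $\mu$,*
$$F^\mu(x;t)=\sum_{e\in\mathcal E(x,\mu(x))}p_e\exp(-tr_e)\,F^\mu(y_e;\gamma_et). \tag{5}$$

*Proof.* Given the first outcome $e$, the return is $r_e+\gamma_eD'$, where $D'$ is a return from $y_e$. ∎

Expanding (5) in powers of $t$ gives $H_k(x,\mu(x);V^\mu)=0$, where now
$$H_k(x,a;V)=\sum_{e\in\mathcal E(x,a)}p_e\sum_{j=0}^k\frac{(-r_e)^{k-j}}{(k-j)!}\,\gamma_e^j\,V_j(y_e)-V_k(x). \tag{6}$$
For constant $\gamma$, levels $1$ and $2$ are the two Bellman equations of [12]. The residual (3) becomes
$$g^\mu_{x,a}(t)=\sum_{e\in\mathcal E(x,a)}p_e\exp(-tr_e)\,F^\mu(y_e;\gamma_et)-F^\mu(x;t). \tag{7}$$

## 6 Discrete-Time Algorithm

We run Algorithm 1 with (6) in place of (2). Stage $k$ again has the form (DP), with total weight $\sum_ep_e\gamma_e^k<1$.

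**Theorem 5.** *Assume (A1). In each of the following cases, no action is discarded after stage $N$, and statements (a)–(d) of Theorem 2 are equivalent.*

*(i) The discount factor is constant, the rewards take $m$ distinct real values, and*
$$N=\prod_{h=1}^n\binom{h+m-1}{h}-1<m^{n(n+1)/2}.$$
*Under (A2), the running time is at most exponential, and is polynomial for fixed $n$.*

*(ii) The discount factors may vary, (A2) holds, and $N$ is the integer computed in Section 8.2.*

A *self-similar measure* on the line is the unique probability measure satisfying $\nu=\sum_ip_i(\phi_i)_*\nu$. Here $(p_i)$ is a finite probability vector and $\phi_i(z)=\gamma_iz+r_i$, with $0<|\gamma_i|<1$.

**Corollary 6.** *Under (A2), it is decidable whether two discrete-time Markov reward chains have the same return distribution. Equality of two self-similar measures on the line with rational data is also decidable, with no separation condition on the maps.*

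## 7 Analysis of the Continuous-Time Algorithm

The proof of Theorem 2 has three steps. We first identify the stage at which an action is discarded with an order of vanishing. We then bound that order. Finally, we compare the output with arbitrary policies and bound the running time.

**Step 1: Stages and orders of vanishing.** Let the algorithm run forever and put $\mathcal A_\infty(x)=\bigcap_k\mathcal A_k(x)$. This set is nonempty, as a decreasing intersection of nonempty finite sets. Fix a stationary policy $\mu$ with $\mu(x)\in\mathcal A_\infty(x)$ for all $x$, and write $g_{x,a}=g^\mu_{x,a}$.

**Lemma 7.** *We have $V_k^\mu=V_k^*$ for all $k$. If $a\in\mathcal A_\infty(x)$, then $g_{x,a}\equiv0$. If $a$ is discarded at stage $k$, then $\operatorname{ord}g_{x,a}=k$, with leading coefficient $H_k(x,a;V^*)>0$.*

*Proof.* Both $V^\mu$ and $V^*$ satisfy $H_k(x,\mu(x);\cdot)=0$ for all $x$ and $k$. By (DP), these equations determine level $k$ from the lower levels. Hence $V^\mu=V^*$. The other claims follow from (3) and the definition of $\mathcal A_k$. ∎

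**Step 2: A zero estimate.** We state this step for both settings. Let $\mathcal O=\mathbb R[[t]]$, with fraction field $\mathbb K=\mathbb R((t))$. Fix a matrix $A\in\mathcal O^{n\times n}$. Define an operator $S$ on series, acting entrywise on arrays, and an operator $L$ on row vectors $c\in\mathbb K^n$, as follows.

| Setting | $(Sf)(t)$ | $s_k$ | $Lc$ |
|---|---|---|---|
| Continuous | $tf'(t)$ | $k$ | $Sc+cA$ |
| Discrete | $f(t/\gamma)$ | $\gamma^{-k}$ | $(Sc)A$ |

In both cases $St^k=s_kt^k$, so $S$ never lowers the order. The operator $L$ is additive, and its definition gives three further properties:

- **(L1)** If $SF=AF$, then $S(cF)=(Lc)F$.
- **(L2)** For $h\in\mathbb K$, the vector $L(hc)$ lies in the $\mathbb K$-span of $c$ and $Lc$.
- **(L3)** If $c\in\mathcal O^n$, then $Lc\in\mathcal O^n$ and $(Lc)(0)=c(0)A(0)$.

**Lemma 8.** *Let $F\in\mathcal O^n$ satisfy $SF=AF$, and suppose that*
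$$s_k\text{ is not an eigenvalue of }A(0)\text{ for any }k\ge1. \tag{8}$$
*Let $c\in\mathcal O^n$ be a row vector with $f=cF\ne0$. Let $\ell\le n$ be maximal such that $c,Lc,\dots,L^{\ell-1}c$ are independent over $\mathbb K$, and let $C$ be the matrix with these rows. Then*
$$\operatorname{ord}f\le\operatorname{ord}\Delta$$
*for every nonzero $\ell\times\ell$ minor $\Delta$ of $C$.*

*Proof.* Choose a set $J$ of $\ell$ columns for which $\det C_J$ has the least order among the maximal minors. It suffices to treat this minor.

Put $Y=C_J^{-1}C$. By Cramer's rule, each entry of $Y$ is zero or, up to sign, a maximal minor divided by $\det C_J$. Hence $Y$ has entries in $\mathcal O$. Also $Y_J=I$.

The row space of $C$ contains $L^\ell c$, so it is invariant under $L$ by (L2). The rows of $Y$ are a basis of this space. Applying $L$ row by row, we obtain $LY=MY$ for some matrix $M$. The columns in $J$ show that $M=(LY)_J$, so $M$ has entries in $\mathcal O$. By (L3),
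$$Y(0)A(0)=M(0)Y(0).$$
The matrix $Y(0)$ has full row rank. Thus a left eigenvector $u$ of $M(0)$ gives a nonzero left eigenvector $uY(0)$ of $A(0)$ with the same eigenvalue. It follows that (8) also holds for $M(0)$.

Now put $G=YF\in\mathcal O^\ell$. By (L1),
$$SG=MG,\qquad C_JG=CF=(f,Sf,\dots,S^{\ell-1}f)^{\mathsf T}.$$
The second identity shows that $G\ne0$. Let $G_kt^k$ be its first nonzero term. The first identity gives $s_kG_k=M(0)G_k$, so (8) forces $k=0$.

Finally,
$$(\det C_J)\,G=\operatorname{adj}(C_J)\,(f,Sf,\dots,S^{\ell-1}f)^{\mathsf T}.$$
The left side has order $\operatorname{ord}\det C_J$, because $G(0)\ne0$. The right side has order at least $\operatorname{ord}f$. ∎

**Remark 1.** Condition (8) says that all diagonal blocks $kI-Q$, or $I-\gamma^kP$, of the moment equations are invertible. It cannot be dropped. For example, $F=(1,t^k)^{\mathsf T}$ solves $tF'=\operatorname{diag}(0,k)F$, and $k$ is arbitrary.

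We apply the lemma to (1), with $A=Q^\mu-tR^\mu$. The eigenvalues of a generator have nonpositive real part, so (8) holds.

By (4), we have $g_{x,a}=cF^\mu$, where $c$ is a polynomial row vector of degree at most $1$. Each application of $L$ raises the degree by at most one. Hence $\deg L^jc\le j+1$, and every maximal minor of $C$ is a polynomial of degree at most
$$1+2+\dots+\ell\le\frac{n(n+1)}2=N.$$
The order of a nonzero polynomial is at most its degree. Therefore either $g_{x,a}\equiv0$ or $\operatorname{ord}g_{x,a}\le N$. Lemma 7 now gives $\mathcal A_N=\mathcal A_\infty$.

**Step 3: Optimality and running time.**

**Lemma 9.** *If $\mathcal A_N=\mathcal A_\infty$, then statements (a)–(d) of Theorem 2 are equivalent.*

*Proof.* Since $|V_k^\mu(x)|\le B^k$, formula (4) bounds the $k$th coefficient of $g_{x,a}$ by $4B^{k+1}$ in absolute value. Suppose that $a$ is discarded at stage $j\le N$. For $0<t\le t_0$ we have $Bt\le1/2$, and hence
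$$g_{x,a}(t)\ge\delta t^j-8B^{j+2}t^{j+1}\ge\tfrac{\delta}{2}t^j\ge\tfrac\delta2t^N. \tag{9}$$

Take any policy $\pi$, and let $D_s$ be the discounted reward collected before time $s$. The process
$$Z_s=e^{-tD_s}F^\mu(x_s;te^{-s})$$
is bounded and converges to $e^{-tD}$. By (2) and (3), its drift is $e^{-tD_s}g_{x_s,a_s}(te^{-s})$. Dynkin's formula gives, for $0<t\le t_0$,
$$F^\pi(x;t)-F^\mu(x;t)=\mathbb E^\pi_x\int_0^\infty e^{-tD_s}g_{x_s,a_s}(te^{-s})\,ds. \tag{10}$$

If (c) holds, the right side is zero by Lemma 7. Otherwise, (9) bounds it below by $\kappa t^N$, where
$$\kappa=\tfrac\delta2e^{-B}\,\mathbb E_x^\pi\int_0^\infty e^{-Ns}\mathbf 1_{\{a_s\notin\mathcal A_N(x_s)\}}\,ds>0.$$

In either case $F^\pi\ge F^\mu$ on $(0,t_0]$. So the first nonzero Taylor coefficient of $F^\pi-F^\mu$, if there is one, is positive. As $\pi$ was arbitrary, $\mu$ satisfies (a), (b) and (d).

If $\pi$ satisfies (c), it has the same transform as $\mu$ and shares these three properties. If it violates (c), then $F^\pi-F^\mu\ge\kappa t^N$ on $(0,t_0]$, so (d) fails. The difference also has order at most $N$, so (a) and (b) fail. ∎

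Under (A2), the vectors $V_1^*,\dots,V_k^*$ are the unique solution of the first $k$ moment equations of $\mu$. This is a nonsingular linear system of size $nk$, whose entries have bit length polynomial in $k$ and the input size. By Cramer's rule, the same is true of its solution. By (DP), the algorithm runs in time polynomial in $N$ and the input size. This proves Theorem 2. ∎

*Proof of Corollary 3.* Form the disjoint union of the chains, with $n=n_1+n_2$ states. Let $c$ be the difference of the two initial distributions, so that $cF$ is the difference of the two transforms. Since $c$ is constant, $\deg L^jc\le j$. Lemma 8 shows that either $cF\equiv0$ or $\operatorname{ord}(cF)\le\binom n2$. Agreement of the stated moments excludes the second case. Lemma 1 computes those moments in polynomial time. ∎

## 8 Analysis of the Discrete-Time Algorithm

Step 1 and the running-time argument are unchanged.

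For Step 3, both terms of (7) are Laplace transforms of variables bounded by $B$. The $k$th coefficient of the residual is therefore at most $2B^k$ in absolute value, and (9) holds. Taking $Z_s=e^{-tD_s}F^\mu(x_s;\beta_st)$ and summing its expected increments replaces (10) by
$$F^\pi(x;t)-F^\mu(x;t)=\mathbb E_x^\pi\sum_{s\ge0}e^{-tD_s}g_{x_s,a_s}(\beta_st).$$
The rest of Lemma 9 applies with a sum in place of the integral and $\beta_s$ in place of $e^{-s}$.

To prove Theorem 5, it remains to bound the order of a nonzero residual.

### 8.1 Constant discount factor

Let $\mathcal R$ be the set of reward values. Define the row vector $P_{x,a}(t)$ by
$$P_{x,a}(t)_y=\sum_{e\in\mathcal E(x,a):\,y_e=y}p_e\exp(-tr_e),$$
and let $P(t)$ have rows $P_{x,\mu(x)}(t)$. Equations (5) and (7) give
$$SF^\mu=AF^\mu,\qquad Sg_{x,a}=cF^\mu,\qquad\text{where } A=SP,\quad c=S\big(P_{x,a}-P_{x,\mu(x)}\big).$$
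The matrix $A(0)$ is stochastic and $s_k=\gamma^{-k}>1$, so (8) holds. Moreover, $Sg_{x,a}$ and $g_{x,a}$ have the same order.

We have $L^jc=(S^jc)(S^{j-1}A)\cdots A$. Each entry of this row is a linear combination of functions
$$\exp\Big(-t\sum_{i=1}^{j+1}\gamma^{-i}\rho_i\Big),\qquad\rho_i\in\mathcal R.$$
A term of a maximal minor takes one entry from each row $j=0,\dots,\ell-1$. The minor is thus a linear combination of functions
$$\exp\Big(-t\sum_{i=1}^\ell\gamma^{-i}\sigma_i\Big),$$
where $\sigma_i$ is a sum of $\ell-i+1$ elements of $\mathcal R$, with repetition allowed. A sum of $h$ such elements takes at most $\binom{h+m-1}{h}$ values. The minor therefore has at most $N+1$ distinct exponents.

A nonzero combination of $E$ distinct exponentials has order at most $E-1$, since its first $E$ derivatives, starting with order zero, form a Vandermonde system. Lemma 8 now gives $\operatorname{ord}g_{x,a}\le N$ whenever $g_{x,a}\not\equiv0$. This proves Theorem 5(i). ∎

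### 8.2 Varying discount factors

Fix any stationary policy $\mu$ and any pair $(x,a)$, and write $g=g^\mu_{x,a}$. We compute an integer $N'$ such that either $g\equiv0$ or $\operatorname{ord}g<N'$. The maximum of these integers over the finitely many triples $(\mu,x,a)$ is then a valid choice of $N$.

*A set of scales with small boundary.* Let $\Gamma$ be the set of all finite products of discount factors, including $1$. Write $\gamma_{\min}$ and $\gamma_{\max}$ for the extreme discount factors, and put
$$\Gamma_j=\{u\in\Gamma:u\ge\gamma_{\min}^j\}.$$
A product in $\Gamma_j$ has at most $j\log\gamma_{\min}/\log\gamma_{\max}$ factors. Since the factors commute, $|\Gamma_j|$ grows at most polynomially in $j$. By enumeration we can therefore find $j$ with $|\Gamma_{j+1}|<(1+1/n)|\Gamma_j|$. For $\partial=\Gamma_{j+1}\setminus\Gamma_j$, this says
$$n\,|\partial|<|\Gamma_j|. \tag{11}$$

*A scalar equation for $g$.* For $u\in\Gamma_j$, formula (7) expresses $g(ut)$ through functions $F^\mu(y;vt)$ with $v\in\Gamma_{j+1}$. Whenever such a function has $v\in\Gamma_j$, substitute (5) for it. Each substitution strictly lowers the scale and keeps it in the finite set $\Gamma_{j+1}$. The process ends with identities
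$$g(ut)=\sum_{(y,v)\in\mathcal X\times\partial}K_{u,(y,v)}(t)\,F^\mu(y;vt),\qquad u\in\Gamma_j.$$
All exponents that occur in $K$ are rational. Its entries are therefore Laurent polynomials over $\mathbb Q$ in $\exp(t/b)$, for a common denominator $b$.

By (11), $K$ has more rows than columns. Gaussian elimination and clearing denominators produce Laurent polynomials $h_u$ in $\exp(t/b)$, not all zero, that give a relation between its rows. Hence
$$\sum_{u\in\Gamma_j}h_u(t)\,g(ut)=0. \tag{12}$$

*The indicial equation.* Compute $d=\min_u\operatorname{ord}h_u$, which is finite. Let $\eta_u$ be the coefficient of $t^d$ in $h_u$. These rational numbers are not all zero. If $g$ has finite order $k$, then the coefficient of $t^{d+k}$ in (12) gives
$$\sum_{u\in\Gamma_j}\eta_uu^k=0. \tag{13}$$
Let $u_*$ be the largest $u$ with $\eta_u\neq0$. Find the least $N'\ge0$ such that
$$\sum_{u<u_*}|\eta_u|\,(u/u_*)^{N'}<|\eta_{u_*}|.$$
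For $k\ge N'$, the term with $u=u_*$ exceeds all the others combined, so (13) fails. Thus $k<N'$. This proves Theorem 5(ii). ∎

*Proof of Corollary 6.* Join the two chains by a new state with two actions. Both actions have reward zero and the same discount factor $\gamma$, and each starts one of the chains. The residual of the action not chosen by $\mu$ is, up to sign, the difference of the two transforms at $\gamma t$. By Lemma 7, both actions survive exactly when the distributions agree. Theorem 5 decides whether they survive.

For a self-similar measure $\nu$, use two states $\sigma\in\{+1,-1\}$. From $\sigma$, outcome $i$ has probability $p_i$, reward $\sigma r_i$, discount factor $|\gamma_i|$ and next state $\sigma\operatorname{sgn}\gamma_i$. The return from $+1$ is
$$r_{i_0}+\gamma_{i_0}r_{i_1}+\gamma_{i_0}\gamma_{i_1}r_{i_2}+\cdots$$
with independent indices, and so has distribution $\nu$. ∎

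## 9 Lower Bounds

### 9.1 Continuous time

**Proposition 10.** *For every $m\ge2$ there is a rational continuous-time MDP with $3m+1$ states in which nothing is discarded during the first $m^2-2$ stages, but an action is discarded later.*

*Proof.* For $1\le i,j\le m$, let $\nu_{ij}$ have density $iz^{i-1}/j^i$ on $[0,j]$. These $m^2$ measures are linearly independent. Indeed, restrict a vanishing combination to the intervals $(j-1,j)$ for $j=m,m-1,\dots,1$, and use the independence of the monomials on each.

There is therefore a nonzero rational array $(w_{ij})$ such that the nonzero signed measure $\sum w_{ij}\nu_{ij}$ has vanishing moments of orders $0,\dots,m^2-2$. These are only $m^2-1$ linear conditions. The condition of order zero lets us scale $w$ so that its positive and negative parts $w^+$ and $w^-$ are probability distributions.

Use a root, states $(i,\pm)$ for $1\le i\le m$, and absorbing states $z_1,\dots,z_m$. State $z_j$ has reward rate $j$, and all other reward rates are zero. The root has two actions $\sigma\in\{+,-\}$, and there are no other choices.

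Under $\sigma$, the root is left at rate $1$ for a state $(i,\sigma)$. That state is left at rate $i$ for some $z_j$. Choose the jump probabilities so that $(i,j)$ has distribution $w^\sigma$.

If $\tau$ is exponential with rate $i$, then $je^{-\tau}$ has distribution $\nu_{ij}$. The return measured from the first jump thus has distribution $\sum w^\sigma_{ij}\nu_{ij}$. By (4), the residual of one root action against the other is, up to sign, the Laplace transform of $\sum w_{ij}\nu_{ij}$. Its order is finite and at least $m^2-1$. Lemma 7 completes the proof. ∎

Together with Theorem 2, this shows that the worst-case number of moments needed in continuous time is $\Theta(n^2)$.

### 9.2 Discrete time

An *algebraic branching program* is a layered directed graph with one source and one sink. Each edge has a label $wz_i$, where $w$ is a nonzero rational, $z_0=1$, and $z_1,\dots,z_s$ are variables. The program computes the polynomial obtained by summing the products of the labels over all source–sink paths. Testing deterministically in polynomial time whether this polynomial is zero is a long-standing derandomization problem; see [21] for its connection with circuit lower bounds.

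**Proposition 11.** *Fix a rational $\gamma\in(0,1)$. Identity testing for algebraic branching programs reduces in polynomial time to computing $\mathcal A_\infty$ for discrete-time MDPs with discount factor $\gamma$. In particular, a polynomial bound on the number of stages would place this identity testing problem in P.*

*Proof.* Let the program have layers $0,\dots,d$ and compute $p$. Put $\lambda_0=0$ and $\lambda_i=(d+1)^i$ for $i\ge1$. Each variable has degree at most $d$, so the substitution $z_i=e^{-\lambda_it}$ sends distinct monomials to distinct exponentials. Let $W$ exceed the sum of all the $|w|$.

Use states $(v,\sigma)$, with $v$ a vertex and $\sigma=\pm1$, and an absorbing state with reward zero. Suppose $v$ lies in layer $h<d$. An edge from $v$ to $v'$ labelled $wz_i$ is taken with probability $|w|/W$, pays $\gamma^{-h}\lambda_i$, and leads to $(v',\sigma\operatorname{sgn}w)$. The remaining probability leads to absorption with reward zero. At the sink, sign $+1$ pays $\gamma^{-d}$ and sign $-1$ pays zero, after which the process is absorbed.

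Paths absorbed before the sink contribute equally from both initial signs. The other paths give
$$F((\mathrm{source},+1);t)-F((\mathrm{source},-1);t)=W^{-d}(e^{-t}-1)\,p(e^{-\lambda_1t},\dots,e^{-\lambda_st}).$$
The two return distributions therefore agree exactly when $p\equiv0$. Add a state with two actions, as in the proof of Corollary 6. All numbers in the construction have polynomial bit length. ∎

## 10 Conclusions and Future Work

We bounded the number of moments needed to identify the moment-optimal policies of a finite MDP. In continuous time the answer is $\Theta(n^2)$, and the policies can be computed in polynomial time. In discrete time we gave an explicit bound for a constant discount factor and a computable bound for varying factors.

The discrete-time results establish termination but do not determine the exact complexity. Proposition 11 explains why a polynomial bound would be difficult to prove. Its rewards are exponentially large, so a polynomial bound for rewards in $\{0,1\}$ may be more accessible; our bound in that case is $(n+1)!-1$. It also remains to find the leading constant in continuous time, which lies between $1/9$ and $1/2$.

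## References

[1] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[2] M. J. Sobel. The variance of discounted Markov decision processes. *J. Appl. Probab.* 19, 1982.

[3] S. Mannor and J. N. Tsitsiklis. Mean-variance optimization in Markov decision processes. *ICML*, 2011.

[4] P. Mandl. On the variance in controlled Markov chains. *Kybernetika* 7, 1971.

[5] L. Xia. Mean-variance optimization of discrete time discounted Markov decision processes. arXiv:1708.07095, 2017.

[6] J. Piribauer, O. Sankur and C. Baier. The variance-penalized stochastic shortest path problem. *ICALP*, 2022.

[7] S. C. Jaquette. Markov decision processes with a new optimality criterion: discrete time. *Ann. Statist.* 1, 1973.

[8] S. C. Jaquette. Markov decision processes with a new optimality criterion: continuous time. *Ann. Statist.* 3, 1975.

[9] S. C. Jaquette. A utility criterion for Markov decision processes. *Management Sci.* 23, 1976.

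[10] K.-J. Chung and M. J. Sobel. Discounted MDP's: distribution functions and exponential utility maximization. *SIAM J. Control Optim.* 25, 1987.

[11] A. F. Veinott. Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.* 40, 1969.

[12] Prashanth L. A. and M. Ghavamzadeh. Variance-constrained actor-critic algorithms for discounted and average reward MDPs. arXiv:1403.6530, 2014.

[13] A. Tamar, D. Di Castro and S. Mannor. Temporal difference methods for the variance of the reward to go. *ICML*, 2013.

[14] R. Norberg. Differential equations for moments of present values in life insurance. *Insurance Math. Econom.* 17, 1995.

[15] S. Kiefer, A. Murawski, J. Ouaknine, B. Wachter and J. Worrell. On the complexity of equivalence and minimisation for Q-weighted automata. *Log. Methods Comput. Sci.* 9, 2013.

[16] A. B. Shidlovskii. *Transcendental Numbers*. de Gruyter, 1989.

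[17] D. Bertrand and F. Beukers. Équations différentielles linéaires et majorations de multiplicités. *Ann. Sci. École Norm. Sup.* 18, 1985.

[18] K. Nishioka. *Mahler Functions and Transcendence*. Springer, 1996.

[19] L. Lipshitz. The diagonal of a D-finite power series is D-finite. *J. Algebra* 113, 1988.

[20] M. F. Barnsley and S. Demko. Iterated function systems and the global construction of fractals. *Proc. Roy. Soc. London A* 399, 1985.

[21] V. Kabanets and R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. *Comput. Complexity* 13, 2004.
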